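# Variable Importances from the Root Split

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The central theorem of Louppe [2014] expresses the Mean Decrease Impurity importance of a variable, in an infinite forest of totally randomized trees, as a weighted sum of conditional mutual informations. We prove it by a short induction that examines only the root split. The argument uses no branch probabilities, orderings of the variables or per-instance scores. The only selection probability it needs is $1/p$, the chance that a given variable is placed at the root. The same induction also covers other impurity measures, pruned trees and random subspaces.

## 1 INTRODUCTION

Random forests [Breiman, 2001] are often used to rank input variables. A common score, the Mean Decrease Impurity (MDI), credits each variable with the impurity removed by the splits that use it. Louppe et al. [2013] and Louppe [2014, Theorem 6.1] identified the limit of this score for totally randomized trees. Earlier work offers two routes to their formula.

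(a) The original proof indexes nodes by a set of variables and their values. It computes the probability of an ordered branch, adds over the $k!$ mutually exclusive orders that lead to the same node, and regroups the terms. Sutera [2019] refers to this proof. Sutera et al. [2021] take the formula as given and recognize it as a Shapley value [Shapley, 1953].

(b) Lundberg et al. [2019, Theorem 2], studying a different score on binary inputs, observe that the path of a fixed instance lists the variables in uniformly random order. This idea also applies to MDI. One introduces the per-instance MDI of Sutera et al. [2021], writes it as an average over orderings, converts orderings into subsets with Shapley's formula, and averages over instances.

Both routes work with the distribution of a whole branch. Our contribution is to show that this can be avoided. A tree is a root with smaller trees attached, and averaging over these smaller trees adds the root variable to each conditioning set. The weights then follow because a set of $k$ variables offers $k$ choices of root. Conditioning on the first step is a standard device, but to our knowledge it has not been applied to this theorem. All the results stated below are due to Louppe et al. [2013] and Louppe [2014].

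**Outline.** Section 2 gives the definitions and the proof of the main theorem. The remaining sections are not needed for that proof. Section 3 recovers the results on relevance, Section 4 treats variants of the model, and Section 5 works through an example.

## 2 THEORETICAL STUDY

### 2.1 *Background*

Let the inputs $V=\{X_1,\dots,X_p\}$ and the output $Y$ take finitely many values, with an arbitrary joint distribution $P$. Write $V^{-j}=V\setminus\{X_j\}$. Terms conditioned on an event of probability zero are omitted throughout.

For sets of inputs $U$ and $A$, conditional mutual information is defined by
$$I(U;Y|A)=\sum_a P(A=a)\,I(U;Y|A=a).$$
It is non-negative and equals $H(Y|A)-H(Y|A\cup U)$ [Cover and Thomas, 2006]. Write $I(U;Y|A,X_i=x)$ for the same quantity computed under $P(\cdot|X_i=x)$. Since $P(X_i=x)P(A=a|X_i=x)=P(A=a,X_i=x)$, the definition gives
$$\sum_x P(X_i=x)\,I(U;Y|A,X_i=x)=I(U;Y|A\cup\{X_i\}).\tag{1}$$

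**Definition 1.** *A* fully developed tree *on $V$ is a single leaf if $V$ is empty. Otherwise, its root splits on some $X_i\in V$, and each value of $X_i$ leads to a fully developed tree on $V^{-i}$. The tree is* totally randomized *if every node makes a fresh uniform choice among its available variables.*

We identify a node $t$ with the event that a sample reaches it. With entropy as the impurity, the *score* of $X_j$ in a tree $\varphi$ is
$$\mathrm{Imp}_\varphi(X_j;P)=\sum_{t\in\varphi\text{ split on }X_j}P(t)\,I(X_j;Y|t).\tag{2}$$
The MDI importance in a forest is the average of this score over $M$ independent trees, with $P$ replaced by the empirical distribution of $N$ independent samples.

There are finitely many possible trees, and the law of a totally randomized tree does not involve the data. By the strong law of large numbers, the frequency of each tree and the empirical distribution both converge almost surely. Nodes of probability zero stay empty, and the other terms of (2) are continuous at $P$. As $M,N\to\infty$, jointly or in either order, the MDI importance therefore converges almost surely to
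$$\mathrm{Imp}(X_j)=\mathbb{E}_\varphi\{\mathrm{Imp}_\varphi(X_j;P)\}.\tag{3}$$

### 2.2 *Asymptotic analysis*

**Theorem 1** [Louppe, 2014, Theorem 6.1]. *For fully developed totally randomized trees and every $X_j\in V$,*
$$\mathrm{Imp}(X_j)=\sum_{k=0}^{p-1}w(p,k)\sum_{\substack{B\subseteq V^{-j}\\|B|=k}}I(X_j;Y|B),\qquad w(p,k)=\frac{1}{\binom pk}\,\frac1{p-k}.\tag{4}$$

*Proof.* We use induction on $p$, for all distributions at once. Each variable is at the root with probability $1/p$.

If the root splits on $X_j$, the score is $I(X_j;Y)$, since $X_j$ is not used again. This also settles $p=1$.

If the root splits on $X_i$ with $i\ne j$, the subtree at $X_i=x$ is a totally randomized tree on $V^{-i}$. By (2), it contributes $P(X_i=x)$ times its own score under $P(\cdot|X_i=x)$. Apply the induction hypothesis to each subtree and sum over $x$ using (1). Averaging over the root gives
$$\mathrm{Imp}(X_j)=\frac1p\,I(X_j;Y)+\frac1p\sum_{i\ne j}\ \sum_{A\subseteq V\setminus\{X_i,X_j\}}w(p-1,|A|)\,I(X_j;Y|A\cup\{X_i\}).\tag{5}$$
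The empty conditioning set has coefficient $1/p=w(p,0)$. A set $B\subseteq V^{-j}$ of size $k\geqslant1$ appears once for each $X_i\in B$. Its coefficient is therefore $\frac kp\,w(p-1,k-1)$, which equals $w(p,k)$ because $\binom pk=\frac pk\binom{p-1}{k-1}$. □

The root split also determines the total importance.

**Theorem 2** [Louppe, 2014, Theorem 6.2]. *In every fully developed tree, however its variables are chosen,*
$$\sum_{j=1}^p\mathrm{Imp}_\varphi(X_j;P)=I(V;Y).$$
*Hence the total importance in any forest of such trees tends almost surely to $I(V;Y)$ as $N\to\infty$.*

*Proof.* Both sides vanish for $p=0$. Otherwise, let the root split on $X_i$. It contributes $I(X_i;Y)$. By induction and (1), its subtrees together contribute $I(V^{-i};Y|X_i)$. The sum is $I(V;Y)$ by the chain rule. For the last claim, apply the identity to the empirical distribution, average over the trees, and let $N\to\infty$. □

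## 3 RELEVANT AND IRRELEVANT VARIABLES

We use the notion of relevance that Louppe [2014] adopts from Kohavi and John [1997].

**Definition 2.** *A variable $X_i$ is* irrelevant *if $I(X_i;Y|B)=0$ for all $B\subseteq V$, and* relevant *otherwise.*

**Theorem 3** [Louppe, 2014, Theorem 6.3]. *The variables of zero importance are exactly the irrelevant ones.*

*Proof.* The original argument applies unchanged. The weights in (4) are positive and the information terms are non-negative. Thus $\mathrm{Imp}(X_i)=0$ if and only if $I(X_i;Y|B)=0$ for every $B\subseteq V^{-i}$. When $X_i\in B$, that term vanishes automatically. □

The next result is an instance of the "null player out" property of the Shapley value [Derks and Haller, 1999]. We include the classical argument by random orderings.

**Theorem 4** [Louppe, 2014, Lemma 6.4 and Theorem 6.5]. *Let $W\subseteq V$ contain all relevant variables. Each $X_j\in W$ has the same importance whether the trees are grown on $W$ or on $V$.*

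*Proof.* Removing an irrelevant variable from $B$ leaves $H(Y|B)$ unchanged. Removing those outside $W$ one at a time gives $H(Y|B)=H(Y|B\cap W)$. Applied to $B$ and to $B\cup\{X_j\}$, this yields $I(X_j;Y|B)=I(X_j;Y|B\cap W)$.

Order $V$ uniformly at random and let $S$ be the set of variables before $X_j$. For $B\subseteq V^{-j}$ of size $k$, we have $S=B$ exactly when the first $k$ variables form $B$ and the next is $X_j$. This has probability $w(p,k)$, so
$$\mathrm{Imp}(X_j)=\mathbb{E}_S\{I(X_j;Y|S)\}=\mathbb{E}_S\{I(X_j;Y|S\cap W)\}.$$
The induced ordering of $W$ is uniform, and $S\cap W$ is the set before $X_j$ in it. By Theorem 1 on $W$, the last expression is the importance computed on $W$. □

## 4 VARIANTS OF THE MODEL

### 4.1 *Other impurity measures*

Let $i(Y|t)$ be any real-valued function of the distribution of $Y$ at node $t$. Define
$$i(Y|B)=\sum_bP(B=b)\,i(Y|B=b),\qquad G(U;Y|B)=i(Y|B)-i(Y|B\cup U).$$
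Identity (1) and the chain rule hold for $G$ directly from these definitions. For the population scores (2) and (3), the proofs of Theorems 1, 2 and 4 therefore hold with $i$ and $G$ in place of $H$ and $I$, including in Definition 2. Theorem 3 holds whenever $G\geqslant0$.

This covers the Gini index, as well as the variance of a real output with finite second moment. In both cases, the empirical scores converge by the strong law of large numbers, applied in each of the finitely many nodes.

### 4.2 *Limited depth and random subspaces*

The next two results were originally obtained by separate calculations. They follow from a single induction because both models behave in the same way at the root.

**Proposition 5** [Louppe, 2014, Propositions 6.6 and 6.7]. *Let $0\leqslant q\leqslant p$. Suppose that totally randomized trees are either stopped at depth $q$, or fully developed on a uniformly drawn subset of $q$ inputs. In both models,*
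$$\mathrm{Imp}(X_j)=\sum_{B\subseteq V^{-j},\ |B|<q}w(p,|B|)\,I(X_j;Y|B).$$

*Proof.* For $q=0$ both sides vanish. For $q\geqslant1$, the root variable is uniform on $V$ in both models. Given that it is $X_i$, each subtree follows the same model on $V^{-i}$ with parameter $q-1$. For random subspaces, this holds because the other $q-1$ selected inputs form a uniform subset of $V^{-i}$. The subtrees share that subset, which is harmless since we only add their expectations.

By induction on $q$, Equation (5) holds with its inner sum restricted to $|A|<q-1$. Collecting coefficients as before leaves exactly the terms of (4) with $|B|<q$. □

## 5 ILLUSTRATION

For two inputs, Theorem 1 gives $\mathrm{Imp}(X_1)=\frac12I(X_1;Y)+\frac12I(X_1;Y|X_2)$. The step to three inputs is as follows.

| Root | Expected score of $X_1$ |
|---|---|
| $X_1$ | $I(X_1;Y)$ |
| $X_2$ | $\frac12I(X_1;Y\mid X_2)+\frac12I(X_1;Y\mid X_2,X_3)$ |
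| $X_3$ | $\frac12I(X_1;Y\mid X_3)+\frac12I(X_1;Y\mid X_2,X_3)$ |

Each of the last two rows is the two-input formula, further conditioned on the root. Averaging the rows gives weights $\frac13,\frac16,\frac16,\frac13$ to the sets $\emptyset,\{X_2\},\{X_3\},\{X_2,X_3\}$, in agreement with (4). The last set appears twice because either of its elements can be the root.

## 6 CONCLUSIONS

The characterization of MDI importances follows from the recursive definition of a tree, the averaging identity (1), and the relation $k\binom pk=p\binom{p-1}{k-1}$. It holds for every joint distribution of categorical variables, with no independence or positivity assumption. The induction needs only a uniform root and the marginal law of each subtree, which explains why pruning and random subspaces give the same importances.
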